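# The Price of Beating Decoupling: Nearly Tight Scratch-Memory Bounds for KV-Cache Eviction Under the Cone Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

DropKV chooses the tokens to evict from a key-value (KV) cache by computing one score per token in a fused kernel. For one query and small attention weights, its error is within about $1/c$ of optimal when the value residuals lie in a cone with constant $c$. We determine how much working memory a better guarantee costs.

Consider any randomized kernel that knows its $w$ queries, scans the $n$ tokens as often as it likes, and has unlimited computation. To achieve a factor $1+\eta$, the product of its passes and scratch bits must be
$$\Omega\!\left(n\Big(w+\frac{\log n}{c^2\eta^2}\Big)\right).$$
No complexity assumption is needed. The bound holds when 1% to 99% of the cache is evicted, $c\le 1/8$, $c\eta$ is below an absolute constant, $1/c,1/\eta,w\le n^{1/1000}$, and the head dimension is at least a constant times $w+\log n/(c\eta)^2$. On inputs of polynomial dynamic range, a one-pass, exponential-time kernel matches it up to a factor $O(\log\frac{\log n}{c\eta})$. For one query and small weights, we also show that the best factor at sublinear cost is asymptotic to $1/(\sqrt2\,c)$ as $c\to0$, in dimensions between $C_c\log n$ and $n^{o(1)}$.

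## 1 Introduction

Long-context inference is limited by the size of the KV cache, and eviction reduces that size by discarding tokens. Output-aware methods choose the tokens whose removal changes the attention output least. This choice is made when the cache is largest, so the selection procedure must itself use little memory.

Zhang et al. [1] describe a tension between good approximation and efficient kernels. Their method, DropKV, ignores interactions between evicted tokens. It streams over the cache, writes one number per token, and never stores the $w\times n$ attention matrix. Its guarantee loses a factor $1/c$, and the cone constants they measure are about $0.1$. A natural hope is that a few more passes, or a few more numbers per token, would remove this loss. We prove that in the worst case they do not.

**Contributions.** The hypotheses are stated in full in §4.

- **A Multi-Pass Lower Bound:** In the parameter range given in the abstract, a factor $1+\eta$ costs $\Omega(nw+n\log n/(c\eta)^2)$. So with one query, sufficient head dimension, and constantly many passes and words per token, DropKV's factor is optimal up to a constant. The term $nw$ is the size of the matrix that DropKV avoids storing.
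- **A Nearly Matching Kernel:** One pass achieves this cost up to a logarithmic factor, given polynomial dynamic range and unlimited time.
- **The Sublinear Threshold:** For one query, fixed $c$, small weights and moderate dimension, the best factor at cost $o(n)$ lies between $\frac1c\sqrt{(1+c^2)/2}$ and $\frac1c\sqrt{(1+3c^2)/2}$. At $c=0.1$ these are about $7.11$ and $7.18$, against DropKV's guarantee of $10$.

## 2 Background and Related Work

### 2.1 Attention and the KV Cache

A head stores keys and values $\mathbf k_j,\mathbf v_j\in\mathbb R^d$ for $j\in[n]$. For queries $\mathbf q^{(t)}$, $t\in[w]$, write
$$p_j^{(t)}=\frac{\exp(\mathbf k_j^\top\mathbf q^{(t)}/\sqrt d)}{Z^{(t)}},\qquad \mathbf a^{(t)}=\sum_jp_j^{(t)}\mathbf v_j,\qquad \mathbf r_j^{(t)}=\mathbf a^{(t)}-\mathbf v_j,$$
where $Z^{(t)}$ is the softmax normalizer. Logarithms are in base 2 and unmarked norms are Euclidean.

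### 2.2 Lower Bounds for KV-Cache Compression

Exact eviction is NP-hard by reductions from Partition [1, 2, 3], and Shi and Gu [3] exclude every multiplicative approximation in polynomial time unless P = NP. These results concern time and do not impose the cone condition.

Space lower bounds for attention are due to Haris and Onak [4], Liberty, Andoni and Kleiner [5], and Chen et al. [6]. They use one-way communication and rely on the query arriving after the cache has been compressed. Here the queries and their exact outputs are known in advance, and the cache can be reread.

Bounds of the form $n\log n/\epsilon^2$ are known for sketches that preserve all pairwise distances [7, 8]. Our upper bound uses the same kind of projection and quantization. Our lower bound concerns a single optimization problem and allows unlimited interaction.

Several ideas in the proof come from earlier work. The hard distribution follows the local small-bias generators of Mossel, Shpilka and Trevisan [9], with a standard random expander as in [10]. Checking a guessed witness locally is the idea behind PCPs of proximity [11] and distributed PCPs [12]. The use of entropy subadditivity follows information-theoretic proofs for set disjointness [13].

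## 3 Method

### 3.1 Attention-Output Perturbation

Fix a candidate pool $\mathcal L\subsetneq[n]$. A set $J\subseteq\mathcal L$ is *feasible* if $|J|=k$. By [1, Lemma 1], evicting $J$ changes the outputs by a total of
$$F(J)=\sum_{t=1}^w\frac{\big\|\sum_{j\in J}p_j^{(t)}\mathbf r_j^{(t)}\big\|}{1-\sum_{j\in J}p_j^{(t)}}.$$
This is the objective of Theorem 1 and Proposition 1 in [1].

### 3.2 Streaming Kernels

A *kernel* has free read-only access to the problem parameters, the queries, all $\mathbf a^{(t)}$ and $Z^{(t)}$, and a random tape. It scans the tokens in order $R$ times, seeing each token's index, key, value and membership in $\mathcal L$. It may compute arbitrarily, but keeps only $S$ bits between tokens. It writes the evicted indices to a write-only output. Its *cost* is $RS$.

A kernel *achieves factor* $\rho$ on a class of instances if, on each of them, it outputs a feasible $J$ with $F(J)\le\rho\min F$ with probability at least $2/3$. DropKV with $O(\log n)$-bit scores has cost $O(n\log n)$.

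### 3.3 Hiding a Cancellation

We split the cache between two players, Alice and Bob. Each holds $\Theta(n)$ *heavy* tokens that encode random strings. A planted pair of strings sums to an output of a generator with exponentially small bias. Detecting this pair requires communicating a constant fraction of the entire input.

The generator has $m$ output symbols, each depending on constantly many input symbols. So $O(m)$ public *light* tokens can guess its input and cancel the planted strings. For any other pair, every guess fails in $\Omega(m)$ places.

With one query, these failures lie in orthogonal directions and contribute $\Omega(\sqrt m)$ to the error. With many queries, they affect different queries and contribute $\Omega(m)$. Moving all residuals into a cone adds only $O(cm)$. To treat small $\eta$, we superpose $h=\Theta(\eta^{-2})$ strings in each heavy token. This multiplies the information by $h$ and divides the gap by only $\sqrt h$.

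## 4 Theoretical Guarantees

The first two assumptions are those of [1]. The third limits the dynamic range.

**Assumption 1 (Small Weights).** $p_j^{(t)}\le\varepsilon$ for all $j\in\mathcal L$ and all $t$, where $k\varepsilon<1$.

**Assumption 2 (Cone Condition).** For each $t$, some unit vector $\mathbf u_t$ satisfies $\mathbf u_t^\top\mathbf r_j^{(t)}\ge c\|\mathbf r_j^{(t)}\|$ for all $j\in\mathcal L$.

**Assumption 3 (Polynomial Range).** All attention weights and all nonzero residual norms lie in $[n^{-7},n^7]$.

Call an instance *admissible* if it satisfies all three with $\varepsilon=n^{-3}$. On such instances the DropKV score, before pooling, achieves $(1+o(1))/c$ for $w=1$. The inequalities in the proof of [1, Proposition 1] give the same factor for every $w$ if the score is summed without squaring.

**Theorem 1 (Lower Bound).** *There are absolute constants $\gamma,C>0$ such that the following holds for all sufficiently large $n$. Let*
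$$0<c\le\tfrac18,\qquad 0<\eta\le\frac\gamma c,\qquad \frac1c,\frac1\eta,w\le n^{1/1000},\qquad 0.01n\le k\le0.99n,$$
*and let $d\ge C\big(w+\log n/(c\eta)^2\big)$. Every kernel that achieves factor $1+\eta$ on admissible instances has cost*
$$\Omega\!\left(nw+\frac{n\log n}{c^2\eta^2}\right).$$

At the smallest permitted dimension this is $\Omega(nd)$, proportional to the number of entries in the whole cache.

**Theorem 2 (Upper Bound).** *Let $0<c\le1$, $0<c\eta\le1/2$ and $w\le n$. Under Assumptions 2 and 3, in every dimension, a one-pass kernel achieves factor $1+\eta$ at cost*
$$O\!\left(nw\log\frac{\log n}{c\eta}+\frac{n\log n}{c^2\eta^2}\log\frac1{c\eta}\right).$$

For example, take $w=1$, with $c$ and $k$ as in Theorem 1. Allow constantly many passes and $B$ words of $\log n$ bits per token, where $B$ lies between a large constant and $n^{1/1000}$. When $d$ is at least a large constant times $B\log n$, the best factor lies between
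$$1+\Omega\!\left(\frac1{c\sqrt B}\right)\qquad\text{and}\qquad 1+O\!\left(\frac{\sqrt{\log B}}{c\sqrt B}\right).$$

**Theorem 3 (Sublinear Cost).** *Let $w=1$, fix $c\in(0,1)$, and let $n$ be large.*

*(a) Fix $\rho<\frac1c\sqrt{(1+c^2)/2}$. If $2\le k\le0.99n$ and $d\ge C_{c,\rho}\log n$, achieving factor $\rho$ on admissible instances costs $\Omega(n)$.*

*(b) Fix $\delta>0$. Under Assumptions 1–3, a kernel of cost $\mathrm{poly}(d,\log n)$ achieves factor*
$$\frac{1+\delta}{c(1-k\varepsilon)}\sqrt{\frac{1+3c^2}{2}}.$$

All proofs are in Appendix A.

## 5 Discussion and Limitation

The tension between approximation and kernelization raised in [1] holds for information-theoretic reasons. In the range of Theorem 1, dividing the excess error by $g$ multiplies the single-query cost by about $g^2$, and extra passes do not reduce that cost.

The results are worst-case and asymptotic. The constants in Theorem 1 give no numerical bound at $n=128\mathrm K$ and $d=128$, and we do not claim that trained models produce our instances. The model covers sequential scans and excludes free random access to the cache. Theorem 2 uses exhaustive search, and the logarithmic gap between Theorems 1 and 2 remains open.

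## Appendix A: Theoretical Analysis

Throughout, $n$ is sufficiently large. For any quantity $x_j$ attached to tokens, write $x(J)=\sum_{j\in J}x_j$.

### A.1 A Communication Problem

Let $m$ be a multiple of 16 with $576\le m\le n^{1/100}$, and let $h$ be an integer with $1\le h\le n^{1/400}$. Put $N=\lfloor n/1000\rfloor$. Choose a prime $Q\in[n^{1/24},2n^{1/24}]$, and set
$$\Gamma=\mathbb F_Q^2,\qquad D=\{(x,x^2):x\in\mathbb F_Q\},\qquad \alpha=10^{-4}.$$

**Lemma 1 (Expansion).** *There are four partitions of $[m]$ into groups of size 16 such that every nonempty $W\subseteq[m]$ with $|W|\le\alpha m$ meets some group in exactly one element.*

*Proof.* Choose the partitions independently and uniformly. If a set of size $s\le\alpha m$ meets no group of one partition in exactly one element, it lies in a union of $\lfloor s/2\rfloor$ groups of that partition. This has probability at most
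$$\binom{m/16}{\lfloor s/2\rfloor}\Big(\frac{8s}m\Big)^s\le\Big(\frac{8es}m\Big)^{s/2}.$$
So the probability that some set fails in all four partitions is at most
$$\sum_{1\le s\le\alpha m}\Big(\frac{em}s\Big)^s\Big(\frac{8es}m\Big)^{2s}\le\sum_{s\ge1}(64e^3\alpha)^s<1.\qquad\square$$

Fix these $m/4$ groups. Let $\nu$ be the distribution on $\Gamma^m$ of
$$\Big(\pi_i+\sum_{g\ni i}s_g\Big)_{i\in[m]},$$
where the *seeds* $s_g\in\Gamma$ and the points $\pi_i\in D$ are independent and uniform.

Consider a nontrivial character of $\Gamma^m$, with support $W$. If $|W|\le\alpha m$, averaging over the seed of the group given by Lemma 1 shows that its mean under $\nu$ is zero. Otherwise, average over the $\pi_i$. The quadratic Gauss sum bound gives a factor of modulus at most $Q^{-1/2}$ for each $i\in W$. Hence every nontrivial character has mean at most $2^{-2\tau}$ in modulus, where
$$\tau=\tfrac\alpha4m\log Q=\Theta(m\log n).$$

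Alice and Bob receive strings $X_{a,l}\in\Gamma^m$ and $Y_{a,l}\in\Gamma^m$ respectively, for $(a,l)\in[N]\times[h]$. Under the *null* distribution $\mu_0$, all strings are independent and uniform. Under the *planted* distribution $\mu_1$, one uniformly chosen $Y_{a,l}$ is replaced so that $X_{a,l}+Y_{a,l}$ is a fresh sample from $\nu$.

**Lemma 2 (Communication).** *Suppose the acceptance probabilities of a public-coin protocol under $\mu_0$ and $\mu_1$ differ by at least $1/2$. Then it communicates $\Omega(nhm\log n)$ bits.*

*Proof.* Fix the coins, and let the protocol send at most $B$ bits, including the answer. Its transcripts partition the inputs into at most $2^B$ rectangles. Put $M=Nh$.

For a rectangle $\mathcal R$ and an index $\iota=(a,l)$, let $f_\iota,g_\iota$ be the densities of $X_\iota,Y_\iota$ under $\mu_0(\cdot\mid\mathcal R)$, relative to the uniform distribution. The two inputs remain independent given $\mathcal R$. Therefore
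$$\frac{\mu_1(\mathcal R)}{\mu_0(\mathcal R)}=\frac1M\sum_\iota T(f_\iota,g_\iota),\qquad T(f,g)=\mathbb E_{x\text{ uniform},\,z\sim\nu}\,f(x)g(z-x).$$

For a density $f$, put $\mathrm{KL}(f)=\mathbb E f\log f$ and $f'=f\,\mathbf 1[f\le2^\tau]$. The set $\{f>2^\tau\}$ has uniform measure at most $2^{-\tau}$, so data processing gives $\mathrm{KL}(f)\ge\tau(1-\mathbb Ef')-1$. Also $\mathbb Ef'^2\le2^\tau$. By Fourier expansion, Cauchy–Schwarz and Parseval,
$$T(f,g)\ge T(f',g')\ge\mathbb Ef'\,\mathbb Eg'-2^{-2\tau}2^\tau\ge1-\frac{\mathrm{KL}(f)+\mathrm{KL}(g)+2}\tau-2^{-\tau}.$$

Subadditivity of entropy gives
$$\sum_\iota\big(\mathrm{KL}(f_\iota)+\mathrm{KL}(g_\iota)\big)\le\log\frac1{\mu_0(\mathcal R)},$$
and the right side has mean at most $B$ under $\mu_0$. So the total variation distance between the two transcript distributions is
$$\sum_{\mathcal R}\big(\mu_0(\mathcal R)-\mu_1(\mathcal R)\big)_+\le\frac{B/M+2}\tau+2^{-\tau}.$$
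For large $n$, this reaches $1/2$ only if $B\ge M\tau/4$. $\square$

Call $(a,b)\in[N]^2$ *linked* if there are $l_1,\dots,l_m\in[h]$ and seeds $(s_g)$ such that
$$X_{a,l_i}(i)+Y_{b,l_i}(i)-\sum_{g\ni i}s_g\in D$$
for at least $3m/4$ positions $i$.

**Lemma 3 (No Accidental Links).** *Under $\mu_0$, a linked pair exists with probability at most $1/n$.*

*Proof.* For fixed $a,b,(l_i),(s_g)$, the $m$ conditions hold independently, each with probability $1/Q$. Since $2h\le Q^{1/8}$ and $m\ge576$, a union bound gives
$$N^2h^mQ^{m/2}\cdot2^mQ^{-3m/4}\le n^2Q^{-m/8}\le1/n.\qquad\square$$

### A.2 The Candidate Pool

Assume the hypotheses of Theorem 1. Each position $i\in[m]$ has six *slots*: an Alice slot, a Bob slot, and one slot for each group containing $i$. Tokens have signs and write symbols from $[h]\times\Gamma$ into slots.

- **Position tokens** (light, positive). There is one for each $i$, $l\in[h]$ and $x,y,(s_g)_{g\ni i}$ in $\Gamma$ with $x+y-\sum_gs_g\in D$. It writes $(l,x)$, $(l,y)$ and the four symbols $(1,s_g)$ into the corresponding slots of $i$.
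- **Seed tokens** (light, negative). There is one for each group $g$ and $s\in\Gamma$. It writes $(1,s)$ into the 16 slots of $g$.
- **Alice and Bob tokens** (heavy, negative). Alice token $a\in[N]$ writes the $h$ symbols $(l,X_{a,l}(i))$ into the Alice slot of every $i$. Bob token $b\in[N]$ does the same with $Y_{b,l}$ and the Bob slots.
- **Pads** (positive). There are $n_P=k-k_0$ of these, where $k_0=5m/4+2$. They write nothing.

There are $O(mhQ^{11})=o(n)$ light tokens, so at most $n/400$ pool tokens are not pads.

Fix a feasible $J$. A slot is *balanced* if equally many positive and negative tokens of $J$ write into it. A position is *good* if each of its slots has exactly one writer of each sign, and the positive writer's symbol is among those of the negative writer. Call $J$ *revealing* if its heavy tokens are one Alice token and one Bob token, and they form a linked pair.

A planted input with index $(a,l)$ has an *honest set*. It consists of all pads, Alice token $a$, Bob token $a$, and the seed and position tokens that describe the planted strings. It is feasible and all its positions are good.

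**Lemma 4 (Local Failures).** *Suppose $J$ has exactly two heavy tokens and is not revealing. Then more than $m/4$ positions are not good. At each of them, either some slot is unbalanced, or every slot has one writer of each sign and some slot has a mismatch.*

*Proof.* A good position forces one Alice token and one Bob token. Take $s_g$ from the seed token of $g$ whenever $J$ has exactly one, and take $l_i$ from the position token at each good $i$. Every good position then satisfies the linking condition, so fewer than $3m/4$ are good.

If all slots of $i$ are balanced, the numbers of Alice tokens, Bob tokens and position tokens at $i$ are equal. There are two heavy tokens, so this common number is one. $\square$

The pads will force the number of heavy tokens. Put $\kappa=3c/2$ and $H=100m$, and define
$$(\ell_j,\chi_j)=\begin{cases}(10,\,0)&j\text{ light},\\(H,\,-H)&j\text{ heavy},\\(2H/n_P,\,2H/n_P)&j\text{ a pad}.\end{cases}$$
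The honest set has $\chi(J)=0$ and $\kappa\ell(J)=A$, where
$$A=412.5\,\kappa m=618.75\,cm\le78m.$$
Since $\kappa/\sqrt{\kappa^2+2}\ge c$, we have
$$(\kappa\ell_j,\mathbf z)\text{ lies in the cone of constant }c\text{ about the first axis whenever }\|\mathbf z\|^2\le2\ell_j^2.\tag{1}$$

**Lemma 5 (Counting).** *If $J$ is feasible and $\kappa^2\ell(J)^2+\chi(J)^2<A^2+m^2$, then $J$ has exactly two heavy tokens and $\kappa\ell(J)\ge A$.*

*Proof.* Let $J$ omit $e$ pads and contain $n_H$ heavy tokens. It then has $k_0+e$ tokens that are not pads. Note that $A^2+m^2<(90m)^2$.

If $e>n_P/20$, then $\kappa\ell(J)\ge\kappa n_P/2\ge90m$, which is impossible. So $e\le n_P/20$. Now $\chi(J)=H(2-n_H-2e/n_P)$ has modulus at least $90m$ unless $n_H=2$. With $n_H=2$,
$$\ell(J)=412.5\,m+e(10-2H/n_P)\ge412.5\,m.\qquad\square$$

**Completion to an attention instance.** We will prescribe residuals $\mathbf r_j$ and weights $\omega_j^{(t)}\in[n^{-3},n]$ on the pool. Take $\mathbf v_j=-\mathbf r_j$, $\mathbf q^{(t)}=\sqrt d\,\mathbf e_t$ and $\mathbf k_j=(\ln\omega_j^{(t)})_t$, padding with zero coordinates.

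Outside the pool, give each non-pad token a mirror with the same weights and the opposite value. The pads share one mirror, with $n_P$ times their weights. This uses at most $0.995n+1$ tokens and makes every $\mathbf a^{(t)}$ zero.

All remaining tokens have value zero. Each player has one of them whose weights bring that player's total to $n^4/2$ for every query, and the others have weight 1. Alice's tokens, their mirrors and her zero token come first in the cache. Bob holds the rest.

Thus $Z^{(t)}=n^4$ and $\mathbf a^{(t)}=\mathbf 0$ reveal nothing about the inputs. Assumption 1 holds with $\varepsilon=n^{-3}$, all attention weights are at least $n^{-7}$, and
$$\Phi(J)\le n^4F(J)\le\frac{\Phi(J)}{1-n^{-2}},\qquad\Phi(J):=\sum_t\Big\|\sum_{j\in J}\omega_j^{(t)}\mathbf r_j\Big\|.\tag{2}$$

**Lemma 6 (Reduction).** *Suppose each player can build their own tokens using public coins. Suppose also that under $\mu_1$, with probability at least $1-1/n$, the instance is admissible and every $(1+\eta)$-optimal set is revealing. Then achieving factor $1+\eta$ costs $\Omega(nhm\log n)$.*

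*Proof.* The players simulate the kernel with $2RS$ bits. They then report the heavy indices output during their turns, rejecting if there are more than two. If these are one Alice token $a$ and one Bob token $b$, Alice sends $(X_{a,l})_l$, and Bob accepts if $(a,b)$ is linked. In all other cases they reject. This takes $O(hm\log n)$ further bits.

The acceptance probability is at least $2/3-1/n$ under $\mu_1$. By Lemma 3 it is at most $1/n$ under $\mu_0$. Apply Lemma 2. $\square$

### A.3 Main Proofs

**Proof of Theorem 1.** We give one construction for each term. In each, the honest set has $\Phi\le\Phi_0$, and every feasible set with $\Phi<\rho\,\Phi_0$ is revealing, where
$$\rho^2\ge1+3\eta+\eta^2.\tag{3}$$
Since $n^{-1/1000}\le\eta\le n^{1/1000}$, (3) gives $\rho/(1+\eta)\ge1+\Omega(n^{-1/1000})$. This margin absorbs relative errors of $O(1/n)$, including the error in (2), so Lemma 6 applies.

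***The term $n\log n/(c\eta)^2$.*** Put $\beta=h^{-1/2}$. Give each slot its own orthonormal basis, consisting of a vector $\mathbf e_0$ and a vector $\mathbf e_\xi$ for each symbol $\xi$. A token of sign $\sigma$ that writes the set of symbols $\Sigma$ into a slot has component
$$\sigma\Big(2\mathbf e_0+|\Sigma|^{-1/2}\sum_{\xi\in\Sigma}\mathbf e_\xi\Big)$$
in that slot. Let $\mathbf y_j$ be the sum of these components. Then $\|\mathbf y_j\|^2\le80$ for light tokens and $\|\mathbf y_j\|^2=5m$ for heavy tokens.

A good position contributes exactly $4-4\beta$ to $\|\mathbf y(J)\|^2$, namely $2-2\beta$ from each of its Alice and Bob slots. A position with an unbalanced slot contributes at least $4$, through $\mathbf e_0$. In the remaining case of Lemma 4, the mismatched slot contributes $2$, so the position contributes at least $4-2\beta$. Hence the honest set has $\|\mathbf y(J)\|^2=4m(1-\beta)$, while a non-revealing set with two heavy tokens has
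$$\|\mathbf y(J)\|^2\ge4m(1-\beta)+\beta m/2.\tag{4}$$

Let $\Pi$ be a public normalized Gaussian matrix with $O(hm\log n)$ rows. By the Johnson–Lindenstrauss lemma, with probability at least $1-1/n$ it preserves the squared norm of every sum of at most $3m$ of the $\mathbf y_j$ up to a factor $1\pm\beta/32$. Assume that it does.

Set $\chi'_j=k_0/n_P$ for pads and $\chi'_j=-1$ for other pool tokens. Take all $\omega_j^{(t)}=1$ and
$$\mathbf r_j=(\kappa\ell_j,\ \chi_j,\ \chi'_j,\ \Pi\mathbf y_j).$$
The cone condition follows from (1), and all these residual norms lie in $[1/n,n]$. So the instance is admissible.

Let $U=4m(1-\beta)(1+\beta/32)$. The honest set has $(\Phi/w)^2\le A^2+U$. Now suppose that a feasible $J$ has
$$(\Phi(J)/w)^2<A^2+U+\beta m/4.$$
The right side is at most $A^2+m^2$, so by Lemma 5, $J$ has two heavy tokens and $\kappa\ell(J)\ge A$. If $J$ omits $e$ pads, it follows that $e\le|\chi'(J)|<m$. Thus $J$ has at most $3m$ non-pad tokens. If it were not revealing, (4) would give
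$$\|\Pi\mathbf y(J)\|^2\ge4m(1-\beta)+3\beta m/8\ge U+\beta m/4,$$
a contradiction. With $K=2\cdot10^6$, we therefore obtain
$$\rho^2-1=\frac{\beta m/4}{A^2+U}\ge\frac\beta{K(c^2m+1-\beta)}.$$

It remains to choose $m$ and $h$. Put $\eta_0=1/(2400K)$.

- If $\eta\le\eta_0$, take $m=576\lceil c^{-2}\rceil$ and $h=\lfloor(\eta_0/\eta)^2\rfloor$. Then $c^2m+1\le600$ and $\beta\ge\eta/\eta_0$, so $\rho^2-1\ge4\eta$.
- If $\eta>\eta_0$, take $h=1$, and let $m$ be the largest multiple of 16 not exceeding $\eta_0/(4Kc^2\eta^2)$. For small enough $\gamma$ we have $m\ge576$. Then $\rho^2-1\ge4\eta^2/\eta_0$.

In both cases (3) holds, $m$ and $h$ lie in their permitted ranges, and $hm=\Theta((c\eta)^{-2})$. The residuals fit in dimension $d$ when $C$ is large. Lemma 6 gives cost $\Omega(n\log n/(c\eta)^2)$.

***The term $nw$.*** If $w=O(\log n)$, this term is dominated by the previous one. So assume that $w/\log n$ exceeds a large constant.

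Take $h=1$ and identify symbols with elements of $\Gamma$. Choose a code $\phi:\Gamma\to\{0,1\}^L$ with $L=O(\log n)$, all weights $L/2$, and distance at least $L/4$. Such a code is obtained from the Gilbert–Varshamov bound by appending to each word its complement. Let $m$ be the largest multiple of 16 with $6mL+1\le w$. Then $m\ge576$ and $m\log n=\Omega(w)$.

Give each slot $L$ coordinates. A token of sign $\sigma_j$ that writes $\xi$ has component $\sigma_j\phi(\xi)/L$ in that slot. Form $\mathbf z_j\in\mathbb R^w$ from these components and one coordinate $\chi_j$, padded with zeros. All nonzero entries of $\mathbf z_j$ have sign $\sigma_j$, and $0<\|\mathbf z_j\|_1\le\sqrt2\,\ell_j$. Define
$$\omega_j^{(t)}=|\mathbf z_j(t)|,\qquad\mathbf r_j=\big(\kappa\ell_j/\|\mathbf z_j\|_1,\ \sigma_j\big).$$
The cone condition follows from (1), and $1\le\|\mathbf r_j\|\le2$.

For query $t$, the vector $\sum_{j\in J}\omega_j^{(t)}\mathbf r_j$ has second coordinate $\mathbf z(J)_t$. The first coordinates are nonnegative, and their sum over $t$ is $\kappa\ell(J)$. By the triangle inequality in the plane,
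$$\Phi(J)^2\ge\kappa^2\ell(J)^2+\|\mathbf z(J)\|_1^2.$$
The honest set has $\mathbf z(J)=\mathbf 0$, so $\Phi=A$.

An unbalanced slot contributes at least $1/2$ to $\|\mathbf z(J)\|_1$, and a mismatched slot contributes at least $1/4$. By Lemmas 4 and 5, every non-revealing feasible set has $\Phi^2\ge A^2+(m/16)^2$. Hence $\rho^2-1\ge10^{-8}/c^2$. Since $3\eta+\eta^2\le\gamma/c^2$, (3) holds when $\gamma\le10^{-8}$.

Finally, replace every zero weight by $n^{-3}$. This makes the instance admissible and changes each $\Phi(J)$ by at most $2wn^{-2}=O(A/n)$. Lemma 6 gives cost $\Omega(nw)$. $\square$

**Proof of Theorem 2.** Let $\delta=c\eta/C_1$ for a large constant $C_1$. The matrix deviation inequality [14, Theorem 9.1.1] states that a standard Gaussian matrix $G$ with $r$ rows satisfies
$$\mathbb E\sup_{\mathbf x\in T}\big|\|G\mathbf x\|-\sqrt r\|\mathbf x\|\big|\le O(1)\,\mathbb E\sup_{\mathbf x\in T}|\langle\mathbf g,\mathbf x\rangle|$$
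for every bounded set $T$, where $\mathbf g$ is a standard Gaussian vector.

Take $T$ to be the symmetric convex hull of the at most $nw$ normalized nonzero residuals. The right side is then $O(\sqrt{\log n})$. With $r=O(\delta^{-2}\log n)$ and $\Pi=G/\sqrt r$, Markov's inequality shows that with probability at least $2/3$, for all $J$ and $t$,
$$\Big|\big\|\Pi\textstyle\sum_{j\in J}p_j^{(t)}\mathbf r_j^{(t)}\big\|-N_t(J)\Big|\le\delta\,G_t(J).\tag{5}$$
Here $N_t(J)=\|\sum_{j\in J}p_j^{(t)}\mathbf r_j^{(t)}\|$ and $G_t(J)=\sum_{j\in J}p_j^{(t)}\|\mathbf r_j^{(t)}\|$.

For each token $j$, the kernel stores:

1. all weights $p_j^{(t)}$, to relative error $\delta$;
2. an index $t_j$ minimizing $\|\mathbf r_j^{(t)}\|$;
3. the vector $\Pi\mathbf r_j^{(t_j)}$, to error $\delta\|\mathbf r_j^{(t_j)}\|$, as a power of two times a point of a fixed net of the unit ball.

By Assumption 3, this takes $O(w\log(\delta^{-1}\log n)+r\log(1/\delta))$ bits per token.

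Since $\mathbf r_j^{(t)}=\mathbf r_j^{(t_j)}+\mathbf a^{(t)}-\mathbf a^{(t_j)}$, the records determine every $\Pi\mathbf r_j^{(t)}$ to error $\delta\|\mathbf r_j^{(t)}\|$. By (5), they determine $G_t(J)$ to relative error $O(\delta)$ and $N_t(J)$ to additive error $O(\delta)G_t(J)$. Adding a suitable multiple of the first estimate to the second gives a number $\widehat N_t(J)$ with
$$N_t(J)\le\widehat N_t(J)\le N_t(J)+O(\delta)G_t(J)\le(1+O(\delta/c))N_t(J)$$
for all feasible $J$. The last step uses $N_t(J)\ge cG_t(J)$, which follows from the cone condition.

Each denominator in $F$ equals $\sum_{j\notin J}p_j^{(t)}$, so it is known to relative error $\delta$. Minimizing the resulting estimate of $F$ over all feasible sets gives factor $1+O(\delta/c)\le1+\eta$. $\square$

### A.4 Further Analysis of Sublinear Kernels

**Proof of Theorem 3(a).** Deciding whether two sets $X,Y\subseteq[N]$ intersect requires $\Omega(N)$ bits of randomized communication [15]. Take $N=\lfloor n/1000\rfloor$, and choose $0<\delta<c^2$ with $\rho^2<(1+c^2-\delta)/(2c^2)$. Fix $3N$ unit vectors $\mathbf u_a,\mathbf u'_a,\mathbf u''_a$ in dimension $O(\delta^{-2}\log n)$ whose pairwise inner products have modulus at most $\delta$.

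Put $s=\sqrt{1-c^2}$. Alice's token $a$ has residual $(c,s\mathbf u_a)$ if $a\in X$, and $(c,s\mathbf u'_a)$ otherwise. Bob's token $a$ has residual $(c,-s\mathbf u_a)$ if $a\in Y$, and $(c,s\mathbf u''_a)$ otherwise. Add $k-2$ pads with zero residual, give every pool token weight 1, and complete the instance as in §A.2.

If the sets intersect, some feasible $J$ has $\Phi(J)=2c$. If they are disjoint, distinct nonzero residuals have inner product at least $c^2-\delta>0$. Every feasible $J$ then has $\Phi(J)^2\ge2+2c^2-2\delta>(2c\rho)^2$.

So the value $\Phi(J)$ of the kernel's output decides disjointness. A set with more than $2/c$ nonzero residuals has $\Phi>2$, and the players can reject it. Otherwise they evaluate $\Phi(J)$ with $O(\log n)$ further bits. Hence $RS=\Omega(n)$. $\square$

**Proof of Theorem 3(b).** Round the vectors $p_j\mathbf r_j$, $j\in\mathcal L$, to relative error $1/n$. Rescale them by a common factor to integer vectors $\mathbf x_j$ with $O(\log(nd))$-bit entries. By the cone condition, rounding changes the norm of every subset sum by a factor $1+o(1)$. For $z\in[0,1]^{\mathcal L}$, define
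$$\Psi(z)=\Big\|\sum_jz_j\mathbf x_j\Big\|^2+\sum_jz_j\|\mathbf x_j\|^2.$$

*The optimum has small $\Psi$.* For an optimal set $J^*$, write $V=\|\mathbf x(J^*)\|$, $G=\sum_{j\in J^*}\|\mathbf x_j\|$ and $M=\max_{j\in J^*}\|\mathbf x_j\|$. If $M\le G/2$, then $\sum_{j\in J^*}\|\mathbf x_j\|^2\le G^2/2$. Otherwise $V\ge2M-G>0$, and the same sum is at most $M^2+(G-M)^2\le(G^2+V^2)/2$. Since $G\le(1+o(1))V/c$,
$$\Psi(\mathbf 1_{J^*})\le(1+o(1))\frac{1+3c^2}{2c^2}V^2.\tag{6}$$

*Minimizing $\Psi$.* On a ball of radius $(nd)^{O(1)}$ containing every $\mathbf x(J)$, consider the concave function
$$\varphi(\mathbf g)=\min_{J\text{ feasible}}\sum_{j\in J}\big(2\langle\mathbf g,\mathbf x_j\rangle+\|\mathbf x_j\|^2\big)-\|\mathbf g\|^2.$$
Its maximum is at most $\Psi(\mathbf 1_{J^*})$. The ellipsoid method maximizes a concave function of modulus at most $B_0$ on a ball, to error $\xi$, with $O(d^2\log(B_0/\xi))$ value and supergradient queries [16, §2.2].

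Each query here is a selection of the $k$ smallest scores. The $k$-th pair $(\mathbf x_j,j)$ in score order can be found by binary search over all possible pairs, in $O(d\log(nd))$ counting passes. Store that pair and the two sums $\mathbf x(J)$ and $\sum_{j\in J}\|\mathbf x_j\|^2$. The query points are determined by earlier answers, so membership in any returned set can be recomputed when a token is read.

Let $\varphi'$ be defined like $\varphi$, with the minimum restricted to the returned sets. The ellipsoid method has an identical run on $\varphi'$, so $\max\varphi'\le\max\varphi+\xi$. By the minimax theorem, $\max\varphi'$ is the minimum of $\Psi$ over convex combinations of the indicator vectors of those sets. Rounding the coefficients while preserving their sum, we obtain a compact description of a vector $z$ with $\sum_jz_j=k$ and
$$\Psi(z)\le\Psi(\mathbf 1_{J^*})+2\xi.$$

*Rounding.* Ordered pivotal sampling selects exactly $k$ tokens with marginals $z_j$ in one pass, storing one undecided token and a running total. Its variance is at most that of sampling with replacement [17, Theorem 1]. In particular,
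$$\operatorname{Var}\Big(\sum_{j\in J}f_j\Big)\le\sum_jz_jf_j^2\qquad\text{for all real }f_j.$$
Applying this to each coordinate gives $\mathbb E\|\mathbf x(J)\|^2\le\Psi(z)$.

We may assume $\delta\le1$, and we take $\xi=\delta/16$. By Markov's inequality, the best of $O(1/\delta)$ independent trials has $\|\mathbf x(J)\|^2\le(1+\delta)\Psi(z)$ with probability at least $2/3$. Replay that trial from the random tape and output it.

If $V=0$, then $\|\mathbf x(J)\|^2<1$, so $\mathbf x(J)=\mathbf 0$ and $J$ is optimal. Otherwise $V\ge1$, and (6) gives
$$\|\mathbf x(J)\|^2\le(1+\delta)\big(1+\delta/8+o(1)\big)\frac{1+3c^2}{2c^2}V^2.$$
The denominators of $F$ lie in $[1-k\varepsilon,1]$, so the claimed factor follows. The number of passes and the scratch size are both $\mathrm{poly}(d,\log n)$. $\square$
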